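# High-Accuracy Kernel Learning in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether kernel ridge regression (KRR) itself, rather than a statistical substitute, can be computed faster than its kernel matrix can be written down. For the Gaussian kernel on $N$ arbitrary points in dimension $O(\log N)$, we show that it can, at every bandwidth and to every inverse-polynomial accuracy. For each constant $A$ there is $\delta=A^{-O(1)}>0$ such that, in dimension $d\le A\log_2N$, a kernel matrix-vector product can be computed deterministically with error $N^{-A}$ in $O(N^{2-\delta})$ time. The KRR solution is obtained to the same accuracy, in the same expected time, for every regularization parameter in $[1/N,1]$. Under the hyperclique hypothesis, the restriction on $d$ cannot be traded for a factor $\mathrm{poly}(d)$ in the running time. As a by-product, our summation algorithm solves MAX-3-SAT on $n$ variables in deterministic time $O((2-\varepsilon)^n)$ for an absolute constant $\varepsilon>0$.

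## 1 Introduction

The cost of kernel methods is governed by an $N\times N$ kernel matrix. In high dimension, an accurate solver typically visits all of its entries, and so takes at least quadratic time.

The usual remedy is to change the estimator. Examples are random features (Rahimi and Recht 2007), Nyström sampling (Rudi et al. 2018), randomized sketching (Yang, Pilanci, and Wainwright 2017), and divide-and-conquer (Zhang, Duchi, and Wainwright 2015). Yin, Liu, and Meng (2022), the starting point of this paper, combine the last two and ask how little computation suffices to match exact KRR. In this literature, matching means having the same learning rate under regularity and capacity assumptions.

We consider the strongest form of that question: can the exact estimator be reproduced to numerical precision, on every data set, in subquadratic time? The critical dimension is $d=\Theta(\log N)$. There, the expansions of the fast Gauss transform have too many terms, and hardness results based on the Strong Exponential Time Hypothesis (SETH) apply. These results are often read as excluding subquadratic algorithms with error $1/\mathrm{poly}(N)$. However, they only exclude a saving that is uniform over all constants. We show that a polynomial saving exists for each choice of the constants.

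Our contributions are the following. 1) We give a deterministic, truly subquadratic algorithm for Gaussian kernel sums in dimension $O(\log N)$ at any inverse-polynomial accuracy. It allows signed weights and assumes nothing about diameter, sparsity, or spectrum. 2) We compute the KRR solution in truly subquadratic time, so that the statistical guarantees of exact KRR carry over. 3) We prove a conditional quadratic lower bound in large dimension at one fixed polynomial accuracy. 4) We deduce an exponential improvement over exhaustive search for MAX-3-SAT.

The savings in the exponents are extremely small. The results concern asymptotic complexity, and we report no experiments.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes the algorithms, and Section 5 states the guarantees. The proofs are in the Appendix.

## 2 Related Work

Let $d_\lambda$ denote the effective dimension. FALKON-BLESS (Rudi et al. 2018) attains optimal learning rates in $\tilde O(Nd_\lambda)$ time, but it converges to a Nyström estimator. For the KRR linear system itself, Dereziński, Musco, and Yang (2025) obtain $\tilde O(N^2+d_\lambda^{\omega})$ time, where $\omega$ is the matrix multiplication exponent.

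The fast Gauss transform (Greengard and Strain 1991) computes kernel sums with error $\epsilon$ in time $N(\log(N/\epsilon))^{O(d)}$. For $d=O(\log N)$ and inverse-polynomial error, Aggarwal and Alman (2022) obtain almost linear time when the squared diameter of the data, in units of the bandwidth, is $o(\log N)$. Their method stays subquadratic when it is a sufficiently small multiple of $\log N$.

Methods based on hashing, sampling, or random features handle large dimensions (Charikar et al. 2020; Backurs et al. 2021; Indyk et al. 2025; Shah, Silwal, and Xu 2025; Wagner 2026). Their cost is polynomial in $1/\epsilon$, so they give no saving at $\epsilon=N^{-A}$ for large $A$.

On the negative side, Backurs, Indyk, and Schmidt (2017) show under SETH that KRR needs almost quadratic time at superpolynomial accuracy in dimension $\omega(\log N)$. Aggarwal and Alman (2022) show under SETH that for every $\delta>0$ there is a constant $A$ such that Gaussian sums in dimension $A\log N$ with error $N^{-A}$ cannot be computed in time $O(N^{2-\delta})$.

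The closest technique is that of Alman and Williams (2015), who find exact Hamming nearest neighbors in $\{0,1\}^{A\log N}$ in subquadratic time. Their argument relies on a Hamming distance taking only $O(\log N)$ values. At our accuracy, a distance between real points has polynomially many distinguishable values.

## 3 Preliminaries

Throughout, $A\ge2$ is an integer constant, $L=\log_2N$, and $N$ is large in terms of $A$. Implicit constants in running times and counts may depend on $A$, and $\tilde O$ also hides powers of $L$. In $A^{-O(1)}$ the implicit constant is absolute. In summation problems we add points of weight zero so that $N$ is a power of two.

Time is measured on a RAM with $O(\log N)$-bit words. Quantities such as exponentials and square roots are rounded to about $L^2$ binary places. These errors are amplified by at most $N^{O(1)}$, so we omit them. Appendix A treats the one step where cancellation matters.

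Put $k=\lceil L/(1000A)\rceil$. We use the bound $\binom{m+j}{j}\le(e(1+m/j))^j$. Since $\log_2(e(1+4000A^2))\le10A$, it gives

$$\binom{m+k}{k}=O(N^{0.01})\qquad\text{for }m\le4AL.\tag{1}$$

We also use Hoeffding's (1963) inequality for sampling without replacement. Given $b$ numbers in $[0,1]$, their mean over a uniformly random $s$-element subset differs from their overall mean by more than $\sigma$ with probability at most $2e^{-2\sigma^2s}$.

### 3.1 Kernel Ridge Regression

Rescaling the inputs absorbs the bandwidth, so we take $K(x,z)=\exp(-\|x-z\|^2)$. For data $D=\{(x_i,y_i)\}_{i=1}^N$ with kernel matrix $\mathbf K$, the KRR estimator is

$$f_{D,\lambda}=\sum_{i=1}^N\alpha_i^*K(x_i,\cdot),\qquad \alpha^*=(\mathbf K+\lambda N\mathbf I)^{-1}y.\tag{2}$$

### 3.2 Kernel Summation

*Gaussian summation with error $\epsilon$* is the following task: given the points and $a\in[-1,1]^N$, output $g$ with $\|g-\mathbf Ka\|_\infty\le\epsilon$.

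We reduce it to a problem on the unit cube. Let $U,V$ be nonempty lists of at most $N$ points of $[0,1]^d$, where $d\le AL$. Let $w$ and $a_v$ be complex numbers with $|w|\le A$ and $|a_v|\le1$. The task is to compute

$$\sum_{v\in V}a_v\,e^{w\langle u,v\rangle}\qquad\text{for every }u\in U.\tag{3}$$

## 4 The Proposed Algorithms

### 4.1 Summation by Digit Sketching (DS)

We split each inner product into a discrete part and a small remainder. A low-degree Taylor polynomial handles the remainder. A small sample of coordinates locates the discrete part in a short window, where it can be interpolated exactly. The few pairs for which the sample fails are listed and corrected.

Set

$$\ell=10^4A^3,\quad \sigma=\frac1{320A\ell^2},\quad B=20A\ell,\quad b=\Big\lfloor\frac{L}{10\ell}\Big\rfloor,\quad s=\Big\lfloor\frac bB\Big\rfloor.$$

Here $\ell,\sigma,B$ are constants, while $b$ and $s$ are $\Theta(L)$. Append zero coordinates until $d=Bb$, which lies between $AL$ and $2AL$. Cut the coordinates into $B$ blocks of size $b$.

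**Digits.** Let $\bar u_t$ be the largest element of $\{0,2^{-\ell},\dots,1-2^{-\ell}\}$ that does not exceed $u_t$, and define $\bar v_t$ likewise. The *pattern* of $u$ on a set of coordinates is the restriction of $\bar u$ to that set. A set of at most $b$ coordinates has at most $2^{\ell b}\le N^{0.1}$ patterns.

Write $\bar u_t\bar v_t=\sum_{h=1}^{2\ell}2^{-h}\beta_{h,t}$ with $\beta_{h,t}\in\{0,1\}$, and put $S_h=\sum_t\beta_{h,t}$. Then

$$\langle u,v\rangle=\sum_{h=1}^{2\ell}2^{-h}S_h+\tau,\qquad \tau=\langle u,v\rangle-\langle\bar u,\bar v\rangle\in[0,2^{1-\ell}d].\tag{4}$$

**Sketch.** Choose an $s$-element subset $I_j$ of each block $j$, and let $I=\bigcup_jI_j$. Note that $|I|\le b$.

Call $(u,v)$ *$j$-bad* if, for some $h$, the means of $\beta_{h,t}$ over $I_j$ and over block $j$ differ by more than $\sigma$. This depends only on the patterns of $u$ and $v$ on block $j$. A pair is *good* if it is $j$-bad for no $j$. Good pairs satisfy

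$$|S_h-\hat S_h|\le\sigma d\quad\text{for all }h,\qquad\text{where }\hat S_h=\frac bs\sum_{t\in I}\beta_{h,t}.\tag{5}$$

**Surrogate kernel.** Let $p_h$ be the polynomial of least degree that interpolates $m\mapsto e^{w2^{-h}m}$ at the integers $m\in[0,d]$ with $|m-\hat S_h|\le\sigma d$. Its degree is at most $2\sigma d$. It depends on $(u,v)$ only through their patterns on $I$. For all pairs, good or bad, define

$$G(u,v)=\prod_{h=1}^{2\ell}p_h(S_h)\cdot\sum_{m<k}\frac{(w\tau)^m}{m!}.\tag{6}$$

**Algorithm 1: Digit Sketching (DS)**

1. For each block $j$, sort $U$ and $V$ by their patterns on that block. Try every $I_j$ and keep one with the fewest $j$-bad pairs.
2. For each pattern $\pi$ on $I$, expand $\sum_va_vG(u,v)$, for $u$ with pattern $\pi$, as a polynomial in $u_t$, $\bar u_t$ and the indicators $\mathbf 1[\bar u_t=c]$. Evaluate it at each such $u\in U$.
3. List the bad pairs. For each one, add $a_v\big(e^{w\langle u,v\rangle}-G(u,v)\big)$ to the value at $u$.

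### 4.2 Gaussian Summation with Divide-and-Conquer

Arbitrary data need not fit into a few cubes. We first remove the points whose neighbors can be listed cheaply, and then partition the rest.

Call $x,z$ *near* if $\|x-z\|^2\le2AL$. Set

$$J=1000A^2,\qquad \eta=\frac1{20J},\qquad r=3AL,\qquad \Lambda=14\cdot10^6A^4.$$

Divide the $d\le AL$ coordinates into $J$ groups of at most $k$ each. Let $\Delta_j(x,z)$ be the $\ell_1$ distance between $\lfloor x\rfloor$ and $\lfloor z\rfloor$ on group $j$. Let $\Gamma_j(x)$ consist of the data points $z$ with $\Delta_j(x,z)\le r$, counted with multiplicity. Call $x$ *sparse* if $|\Gamma_j(x)|\le N^{1-\eta}$ for some $j$, and *dense* otherwise.

1. For each sparse $x$, scan one such $\Gamma_j(x)$. For each $z$ near $x$, add $a_zK(x,z)$ to the sum at $x$. If $z$ is dense, also add $a_xK(x,z)$ to the sum at $z$.
2. For each $j$, greedily choose a maximal set of dense points, called centers, with pairwise distances $\Delta_j>2r$. Give each dense $x$ an *anchor* $c(x)\in\mathbb Z^d$. On group $j$, the anchor equals the integer part of a center within $\Delta_j$-distance $2r$ of $x$.
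3. Let $m(x)$ be an integer vector nearest to $(x-c(x))/\Lambda$. Partition the dense points according to $(c(x),m(x))$. Each part lies in a cube of side $\Lambda$.
4. Consider each ordered pair of parts whose cubes have lower corners $p,q$ with $\|p-q\|\le2\Lambda\sqrt{AL}$. Write $x=p+\Lambda u$ and $z=q+\Lambda v$, and apply Algorithm 1 through the identity

$$K(x,z)=e^{-\|p-q+\Lambda u\|^2}\cdot e^{2\Lambda\langle p-q,v\rangle-\Lambda^2\|v\|^2}\cdot e^{2\Lambda^2\langle u,v\rangle}.\tag{7}$$

### 4.3 KRR with Digit Sketching (KRR-DS)

The matrix $M=\mathbf K+\lambda N\mathbf I$ can have condition number of order $N$. Conjugate gradients could then need enough products to erase our saving. We use randomized Gauss–Seidel (Leventhal and Lewis 2010), whose convergence depends on the trace.

Normalize $\|y\|_\infty=1$ and start from $\alpha=0$. Draw $T=\lceil(4A+14)N\ln N\rceil$ independent uniform indices. For each index $i$ in turn, update

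$$\alpha_i\leftarrow\alpha_i-\frac{(M\alpha-y)_i}{1+\lambda N}.\tag{8}$$

To carry this out, let $n=\lceil\sqrt N\rceil$. Divide the data into at most $n$ subsets of size at most $n$, and process the indices in batches of $n$. At the start of a batch, compute the contribution of each subset to $\mathbf K\alpha$ at the batch points by Section 4.2. Account for updates inside the batch by direct kernel evaluations.

Finally, estimate $\|M\alpha-y\|_2$ to within $N^{-A-1}/3$ by Section 4.2. Output $\alpha$ if the estimate is at most $2N^{-A-1}/3$, and restart otherwise.

## 5 Theoretical Analysis

### 5.1 Basic Assumptions

**Assumption 1 (Dimension).** $d\le A\log_2N$.

**Assumption 2 (Input Length).** Every input number, including the bandwidth, is a binary fixed-point number with $(\log N)^{O(1)}$ bits.

No assumption is made on how the data were generated.

### 5.2 Subquadratic Kernel Summation

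**Theorem 1.** *Under Assumptions 1–2, Algorithm 1 deterministically computes every sum in Eq. (3) with error at most $N^{-A}$. Its running time is*

$$\tilde O\Big(|U||V|N^{-\delta_0}+(|U|+|V|)N^{0.3}\Big),\qquad \delta_0=\delta_0(A)=\frac{\sigma^2}{100A\ell^2}.$$

**Theorem 2.** *There is $\delta_1(A)=A^{-O(1)}>0$ such that, under Assumptions 1–2, Gaussian summation with error $N^{-A}$ can be done deterministically in time $O(N^{2-\delta_1(A)})$.*

**Remark 1.** By the lower bound of Aggarwal and Alman stated in Section 2, SETH forces $\delta_1(A)\to0$ as $A\to\infty$. Thus, under SETH, the best exponent is below 2 for every $A$ and tends to 2.

**Remark 2.** By linearity, Theorem 2 extends to kernels supplied with sufficiently accurate expansions into polylogarithmically many Gaussians with polynomially bounded coefficients. See Beylkin and Monzón (2010) for such expansions.

### 5.3 Subquadratic Kernel Ridge Regression

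**Theorem 3.** *There is $\delta_2(A)=A^{-O(1)}>0$ with the following property. Under Assumptions 1–2, for every data set and every $\lambda\in[1/N,1]$, the output $\hat\alpha$ of KRR-DS and the function $\hat f=\sum_i\hat\alpha_iK(x_i,\cdot)$ always satisfy*

$$\sup_{x\in\mathbb R^d}|\hat f(x)-f_{D,\lambda}(x)|\le\|\hat\alpha-\alpha^*\|_1\le N^{-A}\|y\|_\infty.$$

*The running time is $O(N^{2-\delta_2(A)})$, both in expectation and with probability at least $1-N^{-2}$.*

**Remark 3.** For any input distribution $\rho_X$ and any target $f$, the $L^2(\rho_X)$ distances from $\hat f$ and from $f_{D,\lambda}$ to $f$ differ by at most $N^{-A}\|y\|_\infty$. Every risk bound for exact KRR therefore transfers with its leading constant, in expectation or in probability, up to this additive term. The running time does not depend on the effective dimension, which may be of order $N$. The choice $\lambda=1/N$ gives the posterior mean of Gaussian process regression with unit noise.

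### 5.4 The Role of the Dimension

The *3-uniform hyperclique hypothesis* (Lincoln, Vassilevska Williams, and Williams 2018) concerns 3-uniform hypergraphs on $n$ vertices. It states that, for all fixed $m\ge4$ and $\epsilon>0$, no randomized $O(n^{m-\epsilon})$-time algorithm decides whether some $m$ vertices have all their triples as edges.

**Theorem 4.** *Under this hypothesis, for every $\delta>0$, no deterministic or Las Vegas algorithm with running time $N^{2-\delta}d^{O(1)}$ solves either of the following problems in all dimensions:*

*(i) Gaussian summation with error $N^{-3}$;*

*(ii) KRR with $\lambda=1$ and $\|\hat\alpha-\alpha^*\|_1\le N^{-6}\|y\|_\infty$.*

### 5.5 A Consequence for MAX-3-SAT

**Theorem 5.** *There is an absolute constant $\varepsilon>0$ with the following property. Given a 3-CNF formula with $n$ variables and $\mathrm{poly}(n)$ clauses, a deterministic $O((2-\varepsilon)^n)$-time algorithm computes, for every $t$, the number of assignments that satisfy exactly $t$ clauses.*

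**Remark 4.** Williams (2005) obtained such a bound for MAX-2-SAT. For MAX-3-SAT, the best earlier bounds known to us have the form $2^{n-n/\mathrm{polylog}\,n}$ (Alman, Chan, and Williams 2016). The nonexistence of a $(2-\varepsilon)^n$ algorithm has been used as a hardness hypothesis (Esmer et al. 2024), which Theorem 5 refutes. The theorem does not refute SETH or the hyperclique hypothesis, although it removes one piece of evidence for the latter.

### 5.6 Comparison with Related Work

**Comparisons of Time Complexity.** Table 1 lists bounds for $d=\Theta(\log N)$. To our knowledge, Theorems 2 and 3 are the first truly subquadratic bounds that hold for all such data at every inverse-polynomial accuracy. When only a learning rate is needed and $d_\lambda$ is small, Nyström methods remain much faster.

| Method | Task | Time | Restriction |
|---|---|---|---|
| Aggarwal and Alman (2022) | Summation | $N^{1+o(1)}$ | Squared diameter $o(\log N)$ |
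| Shah, Silwal, and Xu (2025) | Summation | $N^{1.174}\epsilon^{-2.174}$ | Nonnegative weights |
| Indyk et al. (2025) | Summation | $N^{1.89}\epsilon^{-2}$ | Entries of $\mathbf K$ sum to $O(N)$ |
| **Theorem 2** | Summation | $N^{2-\delta_1}$ | $\epsilon\ge N^{-A}$ |
| Rudi et al. (2018) | Learning rate | $Nd_\lambda$ | Statistical assumptions |
| Dereziński, Musco, and Yang (2025) | KRR solution | $N^2+d_\lambda^\omega$ | None |
| **Theorem 3** | KRR solution | $N^{2-\delta_2}$ | $\epsilon\ge N^{-A}$, $\lambda\in[1/N,1]$ |

Table 1: Logarithmic factors are omitted. The error $\epsilon$ is normalized differently in different works.

**Proof Techniques.** Several ingredients are known.

- Estimating an integer sum from a sample and interpolating around the estimate is due to Alman and Williams (2015). They later connected such constructions to low-rank-plus-sparse decompositions (Alman and Williams 2017). Deterministic variants appear in Alman, Chan, and Williams (2020).
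- Taylor expansion on boxes comes from Greengard and Strain (1991), and digit counts are standard in the study of threshold circuits.
- The separation of dense and sparse points is in the spirit of Andoni et al. (2014).
- Writing a cubic polynomial as a short inner product follows earlier work on MAX-3-SAT (Alman, Chan, and Williams 2016).

The new point is that only a *constant* number of digits needs discrete treatment, although the answer has $\Theta(\log N)$ correct digits. The Taylor factor for the remaining digits multiplies the rank by far more than the saving $N^{\delta_0}$. This is harmless because bad pairs are listed explicitly and corrected at polylogarithmic cost each.

## 6 Conclusions

In logarithmic dimension, the quadratic cost of Gaussian KRR can be broken while keeping the estimator itself to any polynomial accuracy. The same summation method gives an exponential speedup for MAX-3-SAT. It remains open how large the saving $\delta$ can be, and what happens in dimensions slightly above $\log N$.

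## Appendix

### A. Proof of Theorem 1

**Accuracy.** After Step 3, each bad pair contributes its true value. For a good pair, Eq. (5) shows that each $S_h$ is an interpolation node of $p_h$. Hence

$$\prod_hp_h(S_h)=e^{w\langle\bar u,\bar v\rangle}.$$

The Taylor remainder in Eq. (6) is at most $e^{|w|\tau}|w\tau|^k/k!$. With Eq. (4) and $k!\ge(k/e)^k$, this gives

$$\big|G(u,v)-e^{w\langle u,v\rangle}\big|\le e^{|w|\langle u,v\rangle}\Big(\frac{e|w|\tau}{k}\Big)^k.$$

The first factor is at most $e^{2A^2L}\le N^{3A^2}$. Also $|w|\tau\le4A^2L2^{-\ell}$, so

$$\frac{e|w|\tau}{k}\le4000eA^32^{-\ell}\le2^{-\ell/2}.$$

Since $\ell k/2\ge5A^2L$, the error per pair is at most $N^{-2A^2}\le N^{-A-2}$. Summing over at most $N$ points $v$ gives the stated accuracy.

**Cost of Step 1.** Each block has at most $2^b\le N^{0.1}$ candidate sets $I_j$ and at most $N^{0.2}$ pairs of patterns. The number of $j$-bad pairs is determined by the pattern counts. The step therefore takes $\tilde O(|U|+|V|+N^{0.3})$ time.

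For a uniformly random $I_j$, Hoeffding's inequality and a union bound over $h$ show that a fixed pair is $j$-bad with probability at most $4\ell e^{-2\sigma^2s}$. The chosen $I_j$ does at least as well as the average. Since $s\ge L/(200A\ell^2)-2$, the number of $j$-bad pairs is at most

$$4\ell e^{-2\sigma^2s}|U||V|=O(|U||V|N^{-\delta_0}).\tag{9}$$

**Cost of Step 2.** Fix $v$ and the pattern $\pi$ of $u$ on $I$. This fixes all the polynomials $p_h$.

Each $S_h$ is a linear form in the $2^\ell d$ indicators $\mathbf 1[\bar u_t=c]$. The degree of $\prod_hp_h(S_h)$ in these indicators is at most

$$4\ell\sigma d\le\frac{L}{40\ell}\le k_1,\qquad\text{where }k_1=\Big\lceil\frac{L}{40\ell}\Big\rceil.$$

The number of monomials of degree at most $k_1$ in them is

$$\binom{2^\ell d+k_1}{k_1}\le\big(e(1+80A\ell2^\ell)\big)^{k_1}\le2^{2\ell k_1}=O(N^{0.05}).$$

The remainder $\tau$ is a linear form in the $2d\le4AL$ variables $u_t,\bar u_t$. By Eq. (1), there are $O(N^{0.01})$ monomials of degree at most $k$ in these variables.

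Thus $G(\cdot,v)$ is supported on a set of $O(N^{0.06})$ monomials that does not depend on $v$ or $\pi$. Horner's rule expands it with $O(L)$ multiplications by linear forms in $O(L)$ variables, and all intermediate polynomials obey the same degree bounds. One expansion therefore costs $\tilde O(N^{0.06})$. Expanding for all $(\pi,v)$, summing over $v$, and evaluating at all $u$ costs

$$\tilde O(|V|N^{0.16}+|U|N^{0.06}).$$

**Cost of Step 3.** For each $j$, examine the at most $N^{0.2}$ pairs of patterns on block $j$. For each $j$-bad pair of patterns, enumerate the product of the two corresponding lists of points. Correct a pair only at the first block where it is bad.

Both this test and the direct evaluation of Eq. (6) take polylogarithmic time. By Eq. (9), and because $B$ is constant, the step costs $\tilde O(N^{0.2}+|U||V|N^{-\delta_0})$.

**Precision.** We round the interpolation *values* to $L^2$ binary places, and define $p_h$ and $G$ from the rounded values. On a good pair, Eq. (6) is a product of a constant number of factors of size $N^{O(1)}$. Rounding thus changes it by at most $N^{O(1)}2^{-L^2}$.

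All later operations on $G$ use exact complex rational arithmetic, so its values on bad pairs cancel exactly between Steps 2 and 3. The interpolation nodes are consecutive integers in $[0,d]$. By Lagrange's formula, the coefficients of $p_h$ have denominators dividing $d!\,2^{L^2}$. The Taylor coefficients have denominators dividing $k!$, the inputs are dyadic, and the total degree is $O(L)$.

Consequently all numbers share a denominator of polylogarithmic length, and their magnitudes are at most $2^{L^{O(1)}}$. Each arithmetic operation takes polylogarithmic time. ∎

### B. Proof of Theorem 2

A pair that is not near has $K(x,z)\le e^{-2AL}\le N^{-A-2}$. Omitting any collection of such pairs changes each sum by at most $N^{-A-1}$.

A near pair satisfies $\|x-z\|_1\le\sqrt{2ALd}\le2AL$. Hence $\Delta_j(x,z)\le2AL+d\le r$ for every $j$.

We use one counting fact. By choosing signs and absolute values separately, the number of vectors in $\mathbb Z^i$ with $\ell_1$ norm at most $m$ is at most $2^{\min(i,m)}\binom{i+m}{i}$.

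**Sparse points.** By this fact and Eq. (1), each group has $O(N^{0.02})$ integer offsets of norm at most $r$. Sort the points by their integer parts on each group. Then $|\Gamma_j(x)|$ can be found in $\tilde O(N^{0.02})$ time, and its elements can be listed at polylogarithmic additional cost each.

Step 1 therefore takes $\tilde O(N^{1.02}+N^{2-\eta})$ time. It counts exactly once each ordered near pair that involves a sparse point.

**The number of cubes.** By the triangle inequality, distinct centers of group $j$ have disjoint sets $\Gamma_j$. Each of these sets has more than $N^{1-\eta}$ elements, so there are at most $N^\eta$ centers. Step 2 takes $\tilde O(N^{1+\eta})$ time and produces at most $N^{\eta J}=N^{0.05}$ anchors. Moreover,

$$\|x-c(x)\|_1\le2rJ+d\le7000A^3L.$$

An integer nearest to a real number $t$ has absolute value at most $2|t|$. Hence

$$\|m(x)\|_1\le\frac{14000A^3L}{\Lambda}=\frac{L}{1000A}\le k.$$

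By the counting fact and Eq. (1), $m(x)$ takes $O(N^{0.02})$ values. The dense points therefore form $O(N^{0.07})$ parts.

**Pairs of cubes.** If Step 4 skips a pair of parts, then all pairs of their points satisfy

$$\|x-z\|\ge\|p-q\|-\Lambda\sqrt d>\Lambda\sqrt{AL},$$

so none of them is near.

For any other pair of parts, the first factor in Eq. (7) is at most 1. The second is at most $e^{4\Lambda^2AL}\le N^{6\Lambda^2A}$. Absorb the second factor into the weights and divide the weights by $N^{6\Lambda^2A}$.

Now apply Theorem 1 with $w=2\Lambda^2$ and with $A'=7\Lambda^2A$ in place of $A$. After rescaling, the error at each target is at most $N^{-\Lambda^2A}\le N^{-A-2}$. Each target occurs in $O(N^{0.07})$ calls. Its total error, including the omitted pairs, is at most $N^{-A}$.

The sizes of the parts sum to at most $N$, so all calls together cost

$$\tilde O\big(N^{2-\delta_0(A')}+N^{1.37}\big).$$

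Take $\delta_1(A)=\frac12\min\{\eta,\delta_0(A')\}$, which absorbs the logarithmic factors and is $A^{-O(1)}$. ∎

### C. Proof of Theorem 3

The case $y=0$ is trivial, so let $\|y\|_\infty=1$. Put $\mu=\lambda N\in[1,N]$ and $\|v\|_M^2=v^\top Mv$. Then

$$\mu\mathbf I\preceq M\preceq2N\mathbf I,\qquad M_{ii}=1+\mu,\qquad \|\alpha^*\|_M^2=y^\top M^{-1}y\le N.$$

**The exact iteration.** Let $\alpha^t$ be the iterates of Eq. (8) in exact arithmetic, and put $\xi=\alpha^t-\alpha^*$. An update at index $i$ projects $\xi$, orthogonally in the $M$-inner product, onto the complement of $e_i$. It lowers $\|\xi\|_M^2$ by $(M\xi)_i^2/(1+\mu)$. The mean of this decrease over $i$ is at least

$$\frac{\mu}{N(1+\mu)}\|\xi\|_M^2\ge\frac{\|\xi\|_M^2}{2N}.$$

It follows that $\mathbb E\|\alpha^T-\alpha^*\|_M^2\le Ne^{-T/(2N)}\le N^{-2A-6}$. By Markov's inequality,

$$\|\alpha^T-\alpha^*\|_M\le N^{-A-2}\quad\text{with probability at least }1-N^{-2}.\tag{10}$$

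**The computed iteration.** Let $\tilde\alpha^t$ be the computed iterates for the same indices. Suppose that the first $t$ updates evaluate the numerator of Eq. (8) with error at most $\epsilon_0=N^{-A-4}$, including the effect of rounding. Projections are nonexpansive, so

$$\|\tilde\alpha^t-\alpha^t\|_M\le t\epsilon_0\le N^{-A-2}.\tag{11}$$

This holds however the errors depend on the indices. Since $\|\alpha^t-\alpha^*\|_M\le\|\alpha^*\|_M\le\sqrt N$, it also gives $\|\tilde\alpha^t\|_2\le3\sqrt N$.

Each summation call involves one subset and one batch, which we pad to $2n$ points. Batch points receive weight zero. Apply Theorem 2 with parameter $A''=2A+12$, noting that $d\le A''\log_2(2n)$. The errors of the at most $n$ calls at a batch point add up to at most

$$n\cdot3\sqrt N\cdot(2n)^{-A''}\le6N^{-A-5}\le\epsilon_0/2.$$

By induction, Eq. (11) holds for all $t\le T$.

**The final test.** Theorem 2 with parameter $A''$ supplies the required estimate of the residual. On the event in Eq. (10),

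$$\|M\tilde\alpha^T-y\|_2\le\sqrt{2N}\cdot2N^{-A-2}\le N^{-A-1}/3,$$

so the test accepts.

Whenever the test accepts, the true residual is at most $N^{-A-1}$. Since $M\succeq\mathbf I$,

$$\|\hat\alpha-\alpha^*\|_1\le\sqrt N\cdot N^{-A-1}\le N^{-A}.$$

The bound on $\hat f$ follows from $|K|\le1$.

**Running time.** One run has $\tilde O(n)$ batches. Each needs at most $n$ summation calls and $O(n^2)$ direct kernel evaluations. Including the final test, a run costs

$$\tilde O\big(N^{2-\delta_1(A'')/2}+N^{1.5}\big).$$

Each run accepts with probability at least $1-N^{-2}$. Taking $\delta_2(A)=\delta_1(A'')/4$ completes the proof. ∎

### D. Proof of Theorem 4

**(i)** Fix $q\ge3$ and a 3-uniform hypergraph on $n$ vertices, and put $N=n^q$. Constants in this proof may depend on $q$.

For a hyperclique $X$ of size $q$, let $E(X)$ be the set of vertices that form an edge with every pair in $X$. This set is disjoint from $X$. For hypercliques $X,Z$ of size $q$, define vectors in $\mathbb R^{2n}$ by

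$$u_X=\big(\mathbf 1_X,\ n^{-1/2}\mathbf 1_{E(X)}\big),\qquad v_Z=\big(n^{-1/2}\mathbf 1_{E(Z)},\ \mathbf 1_Z\big).$$

There are at most $N$ such vectors in total, and their squared norms are at most $q+1$. We have $\langle u_X,v_Z\rangle=m(X,Z)/\sqrt n$, where

$$m(X,Z)=|X\cap E(Z)|+|Z\cap E(X)|\in\{0,\dots,2q\}.$$

The value $2q$ occurs exactly when $X\cup Z$ is a hyperclique of size $2q$.

Let $\theta=e^{2/\sqrt n}$. For $t=0,\dots,2q$, put

$$F_t=\sum_{X,Z}\theta^{t\,m(X,Z)}=\sum_{X,Z}e^{t\|u_X\|^2}e^{t\|v_Z\|^2}K(\sqrt t\,u_X,\sqrt t\,v_Z).$$

The exponential weights are $O(1)$. One Gaussian summation on $N$ points with error $N^{-3}$ therefore gives $F_t$ with error $O(N^{-2})$.

Define coefficients $c_t$ by

$$\sum_{t=0}^{2q}c_tY^t=\prod_{j=0}^{2q-1}\frac{Y-\theta^j}{\theta^{2q}-\theta^j}.$$

Every denominator is at least $2/\sqrt n$, so $\sum_t|c_t|=O(n^q)=O(N)$. The number of pairs with $m(X,Z)=2q$ equals $\sum_tc_tF_t$. We obtain this integer with error $O(1/N)$, and hence exactly.

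The reduction takes time $n^{q+O(1)}+n^{2q-\delta q+O(1)}$, where the $O(1)$ terms do not depend on $q$. For large $q$ this is $O(n^{2q-1})$, contrary to the hypothesis.

**(ii)** The matrix $W=\mathbf I-N(\mathbf K+N\mathbf I)^{-1}$ has norm at most $1/2$, and

$$\mathbf K=N\sum_{j\ge1}W^j.$$

One call to the KRR solver computes $Wv$ with Euclidean error at most $N^{-5}\|v\|_2$. Start from $a\in[-1,1]^N$ and apply it repeatedly. Because $\|W\|\le1/2$, each $W^ja$ is obtained with error $O(N^{-4.5})$.

The first $\lceil6\log_2N\rceil$ terms of the series then give $\mathbf Ka$ with error $O(N^{-3.5}\log N)\le N^{-3}$. Part (i) applies. ∎

### E. Proof of Theorem 5

Add a dummy variable if necessary so that $n=2L$, and halve the final counts in that case. Split an assignment into $x,z\in\{0,1\}^L$, and put $N=2^L$.

Let $m$ be the number of clauses, and let $P(x,z)\in\{0,\dots,m\}$ be the number that are satisfied. Then $P$ is a multilinear polynomial of degree at most 3 with integer coefficients.

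Every monomial of $P$ contains at most one variable of $x$ or at most one variable of $z$. We can therefore write

$$P(x,z)=R_0(x)+Q_0(z)+\sum_{i=1}^Lx_iQ_i(z)+\sum_{i=1}^LR_i(x)z_i,$$

where the $Q_i$ and $R_i$ are integer polynomials that can be evaluated in polynomial time.

Write $\mathrm e(t)=e^{2\pi\mathrm it}$, and let $\{t\}$ be the fractional part of $t$. For $j=0,\dots,m$, put $\theta=j/(m+1)$ and define points of $[0,1]^{2L}$ by

$$u(x)=\big(x,\{\theta R_1(x)\},\dots,\{\theta R_L(x)\}\big),\qquad v(z)=\big(\{\theta Q_1(z)\},\dots,\{\theta Q_L(z)\},z\big).$$

Because $x_i$ and $z_i$ are integers, taking fractional parts changes $\theta P(x,z)$ by an integer. Hence

$$\Phi_j:=\sum_{x,z}\mathrm e(\theta P(x,z))=\sum_x\mathrm e(\theta R_0(x))\sum_z\mathrm e(\theta Q_0(z))\,e^{2\pi\mathrm i\langle u(x),v(z)\rangle}.$$

The inner sums are an instance of Eq. (3) with $w=2\pi\mathrm i$ and $A=7$. Theorem 1 computes each of them with error at most $N^{-7}$. This gives $\Phi_j$ with error $O(N^{-6})$ in time $\tilde O(N^{2-\delta_0(7)})$.

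By Fourier inversion, the number of assignments that satisfy exactly $t$ clauses is

$$\frac1{m+1}\sum_{j=0}^m\mathrm e\Big(\frac{-jt}{m+1}\Big)\Phi_j.$$

Rounding the computed value to the nearest integer recovers it exactly. The total time is $2^{(1-\delta_0(7)/2)n}\,\mathrm{poly}(n)$, which is $O((2-\varepsilon)^n)$ for an absolute constant $\varepsilon>0$. ∎
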